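# Guess, Then Cash In: A Short Proof of Faithfulness for Multi-objective ω-Regular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak translate several ω-regular objectives, given as good-for-MDPs Büchi automata, into one scalar reward. They prove that the translation is faithful on finite Markov decision processes (MDPs). When a parameter ζ is close enough to 1, reward-optimal strategies are optimal for the weighted preference, and also for the lexicographic preference if the weights decrease fast enough. Both thresholds depend on the MDP. We give a simpler proof for the same translation. It rests on one observation: an agent that waits, guesses which automata will accept, and collects rewards only for that guess nearly attains the weighted optimum, *whatever the value of ζ*. The proof analyses no end-components, and its only inputs from MDP theory are two textbook facts about single objectives. It covers all reward-optimal strategies, including those that randomise or use infinite memory.

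**Key Words and Phrases:** Multi-objective reinforcement learning, ω-regular objectives, reward translation, good-for-MDPs automata

## 1 INTRODUCTION

A reinforcement learning (RL) agent maximises a scalar reward, whereas its designer often has several requirements on infinite behaviours in mind. The designer may trade these requirements against each other through weights, or rank them lexicographically. In either case, a reward generated from the requirements needs a guarantee.

**Faithfulness.** *Every strategy that maximises the expected reward should be optimal for the designer's preference.*

Hahn et al. [13, 14] obtain this guarantee for ω-regular requirements. They run one Büchi automaton per requirement, together with a *tracker* that records which automata have recently taken an accepting transition. The agent may *cash in*, which clears the tracker. With probability $1-\zeta$, a cash-in ends the episode and pays the total weight of the recorded requirements. This article gives a simpler proof that their scheme is faithful.

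### 1.1 The Obstacle

With a single objective, an accepting run is paid in full with probability 1. The reward of every strategy is therefore at least its acceptance probability, and tends to that probability as $\zeta\to1$. With several objectives, both statements fail.

*Example 1.1 (Impatience).* An environment emits $ababab\ldots$. The objectives are "infinitely often $a$" and "infinitely often $b$," each with weight $1/2$ and a one-state automaton. Both objectives hold, so their weighted value is 1. Yet an agent that cashes in at every step earns $1/2$ for every $\zeta$. An agent that waits for both letters earns 1. ◀

The agent has to know what to wait for. In Reference [14], it reads this information off the end-components that the automata have entered. We observe that a guess is enough. The set of accepting automata is a random variable with finitely many values, and any such variable can be predicted with small error from a long enough prefix of the run.

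### 1.2 Contributions

The construction and the faithfulness theorem (Theorem 3.2 below) are due to Hahn et al.; our contribution is the proof. Guessing restores both single-objective statements for optimal *values* (Lemma 4.1), which leads to the correctness of the reward (Section 4). A second guess shows that the nondeterminism of all the automata can be resolved simultaneously, and a linear argument handles lexicographic preferences (Section 5). Section 6 recovers the individual reduction theorems of Reference [14] and compares the two proofs.

## 2 PRELIMINARIES

Let $\mathbb B=\{0,1\}$. Vectors are compared componentwise unless the lexicographic order is mentioned.

### 2.1 Markov Decision Processes and Automata

An MDP $\mathcal M=\langle S,s_0,A,T,\Sigma,L\rangle$ has finite sets of states, actions, and letters, and every state has an available action. Action $a$ leads from $s$ to $s'$ with probability $T(s,a)(s')$ and emits the letter $L(s,a,s')$. A *strategy* maps each finite run, or *history*, to a distribution over the available actions. It is *positional* if it picks a single action depending only on the current state.

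We often describe a strategy by a controller with private memory and randomness. Conditioning the controller's next action on the visible history gives a strategy with the same distribution of runs.

A Büchi automaton $\mathcal A=\langle\Sigma,Q,q_0,\Delta,\Gamma\rangle$ accepts a word if some run on it takes transitions from $\Gamma\subseteq\Delta$ infinitely often. We take automata to be complete, adding a rejecting sink if necessary. The product MDP $\mathcal M\times\mathcal A$ has states $(s,q)$. An action consists of an action of $\mathcal M$ and, for each letter, a transition from $q$ to be taken if that letter is emitted. (Reference [14] writes actions as pairs $(a,q')$. This is equivalent when $s$ and $a$ determine the letter. Otherwise $q'$ must be allowed to depend on the letter, even for deterministic automata.) Every strategy on a product induces one on $\mathcal M$.

The automaton is *good for MDPs* (GFM) [11] if two suprema agree for every finite MDP $\mathcal M$: that of the probability of an accepting run in $\mathcal M\times\mathcal A$, and that of the probability that $\mathcal M$ emits a word accepted by $\mathcal A$.

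### 2.2 Three Textbook Facts

- **(F1)** In a finite MDP, some positional strategy maximises, from every state, the probability of reaching a given set [1, Section 10.6.1].
- **(F2)** For a finite MDP, a starting state, and one ω-regular language, some pure finite-memory strategy maximises the probability of emitting a word of the language [1, Section 10.6.4].
- **(F3)** Fix a strategy and a starting state, and let $\mathcal F_n$ be the σ-algebra generated by the first $n$ steps. For every bounded measurable function $Y$ of the run, $\mathbb E[Y\mid\mathcal F_n]\to Y$ almost surely. This is Lévy's upward theorem [17, Section 14.2].

If $Y$ takes values in $\mathbb B^k$, we can round $\mathbb E[Y\mid\mathcal F_n]$ componentwise. By (F3), for every $\varepsilon>0$ this gives an $n$ and a function $g$ of the first $n$ steps with $\Pr(g\ne Y)\le\varepsilon$. We call $g$ an *ε-guess of $Y$ at time $n$*.

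## 3 THE MULTI-OBJECTIVE REWARD TRANSLATION

### 3.1 Weighted and Lexicographic Preferences

Fix an MDP $\mathcal M$ and Büchi automata $\mathcal A_1,\dots,\mathcal A_k$. For a run of $\mathcal M$ from $s_0$, let $\chi\in\mathbb B^k$ indicate which automata accept the emitted word. A strategy $\mu$ has the vector of satisfaction probabilities $p(\mu)=\mathbb E^\mu[\chi]$.

The *lexicographic preference* asks to maximise $p(\mu)$ lexicographically. The *weighted preference* for a nonzero vector $w\ge0$ asks to attain
$$\mathrm{Opt}(w)=\sup_\mu\ w\cdot p(\mu).$$
Scaling $w$ changes no set of optimal strategies, so we assume $\sum_iw_i=1$, except in Section 5.2.

### 3.2 The Tracker and the Reward

*Definition 3.1 (Hahn et al. [14]).* The automaton $\mathcal P$ has states $(q_1,\dots,q_k,b)$, where $q_i$ is a state of $\mathcal A_i$ and $b\in\mathbb B^k$ is the tracker. It starts in the initial states with $b=\vec0$. On a letter, it picks a transition of each $\mathcal A_i$ and obtains $b'$ from $b$ by setting the bits of those automata whose transition is accepting. It then either stores $b'$ or, provided $b'\ne\vec0$, *cashes in* $b'$ and stores $\vec0$.

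One may make cashing in compulsory when $b'=\vec1$, as Reference [14] does. All our arguments apply to both versions.

Let $x_0$ be the initial state of $\mathcal M\times\mathcal P$. Along a run of this product, let $v_1,v_2,\ldots$ be the vectors cashed in, padded with $\vec0$ if there are only finitely many, and let $r_j=w\cdot v_j$ be their weights. The *weighted-Büchi value* of the run is
$$\mathrm{MP}=\liminf_{m\to\infty}\frac1m\sum_{j=1}^m r_j .$$

In the *weighted reachability* problem with parameter $\zeta\in\,]0,1[$, each cash-in stops the process with probability $1-\zeta$, in which case its weight is paid. There are no other rewards. This problem has the same strategies as $\mathcal M\times\mathcal P$. Averaging over the stopping decisions, its expected payoff is the expectation in $\mathcal M\times\mathcal P$ of
$$R_\zeta=(1-\zeta)\sum_{j\ge1}\zeta^{j-1}r_j .$$
A strategy $\sigma$ is *ζ-optimal from $x$* if it maximises $\mathbb E^\sigma_x[R_\zeta]$. We omit $x$ when $x=x_0$. A final payment of $r\in[0,1]$ can be replaced by a move that reaches a target with probability $r$. Hence, by (F1), positional ζ-optimal strategies exist.

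### 3.3 The Faithfulness Theorem

**Theorem 3.2.** *Let $\mathcal M$ be a finite MDP and let $\mathcal A_1,\dots,\mathcal A_k$ be GFM Büchi automata.*

1. *For every weight vector $w$ there is a $\zeta_0\in\,]0,1[$ such that, for all $\zeta\in[\zeta_0,1[$, every ζ-optimal strategy $\sigma$ maximises both $w\cdot p(\sigma)$ and $\mathbb E^\sigma[\mathrm{MP}]$. Both maxima equal $\mathrm{Opt}(w)$. Moreover, almost surely under $\sigma$, we have $r_j=w\cdot\chi$ for all large $j$.*
2. *There is an $\eta>0$ such that, for every positive $w$ with $w_{i+1}<\eta w_i$ for all $i<k$, the strategies that maximise $w\cdot p$ are exactly the lexicographically optimal ones. For such $w$, the strategies in (1) are therefore lexicographically optimal.*

## 4 FROM BÜCHI ACCEPTANCE TO WEIGHTED REACHABILITY

This section does not need the automata to be GFM. For a run of $\mathcal M\times\mathcal P$, let $\beta\in\mathbb B^k$ indicate which automata take accepting transitions infinitely often, and let $W=w\cdot\beta$. Removing a finite prefix of the run does not change $W$. If $\beta_i=0$, then bit $i$ is set, and hence cashed in, only finitely often. On every run, therefore,
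$$v_j\le\beta\quad\text{and}\quad r_j\le W\qquad\text{for all large }j. \tag{1}$$
We compare the value functions
$$V(x)=\sup_\sigma\mathbb E^\sigma_x[W]\qquad\text{and}\qquad V_\zeta(x)=\max_\sigma\mathbb E^\sigma_x[R_\zeta].$$

**Lemma 4.1 (Guess, Then Cash In).** *For every state $x$, we have $V_\zeta(x)\ge V(x)$ for all $\zeta$, and $V_\zeta(x)\to V(x)$ as $\zeta\to1$.*

*Proof.* Take a strategy $\sigma$ from $x$ and an ε-guess $g$ of $\beta$ at some time $n$. Simulate $\sigma$ privately and copy its moves in $\mathcal M$ and in all $\mathcal A_i$, which the tracker does not constrain. During the first $n$ steps, cash in exactly when $b'=\vec1$. Afterwards, cash in exactly when $b'\ge g$ and $b'\neq\vec0$.

If $g=\beta\ne\vec0$, then there are infinitely many cash-ins, each of weight at least $W$, so $R_\zeta\ge W$. If $\beta=\vec0$, this inequality is trivial. Thus $V_\zeta(x)\ge\mathbb E^\sigma_x[W]-\varepsilon$, which proves the first claim.

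By (1), $\limsup_{\zeta\to1}R_\zeta\le W$ on every run. As $R_\zeta\le1$, Fatou's lemma gives $\limsup_{\zeta\to1}\mathbb E^\sigma_x[R_\zeta]\le V(x)$ for each fixed $\sigma$. Since $V_\zeta(x)$ is a maximum over the finitely many positional strategies, $\limsup_{\zeta\to1}V_\zeta(x)\le V(x)$. □

*Remark 4.2.* For positional strategies, which are what Q-learning returns, the reduction is now immediate. In a finite Markov chain, the averages defining $\mathrm{MP}$ converge almost surely, so $\mathbb E^\sigma_x[R_\zeta]\to\mathbb E^\sigma_x[\mathrm{MP}]$. Since $V_\zeta\ge V$, each of the finitely many positional $\sigma$ with $\mathbb E^\sigma_x[\mathrm{MP}]<V(x)$ fails to be ζ-optimal once $\zeta$ is close to 1. The next theorem treats all strategies and does not use this remark.

**Theorem 4.3.** *There is a $\zeta_0\in\,]0,1[$ with the following property. If $\zeta\in[\zeta_0,1[$ and $\sigma$ is ζ-optimal from a state $x$, then $\mathbb E^\sigma_x[W]=V(x)$ and, almost surely, $r_j=W$ for all large $j$.*

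*Proof.* Let $\sigma$ be ζ-optimal from $x$. Write $X_n$ for the state after $n$ steps, and $R^{(n)}_\zeta$ for the value of $R_\zeta$ on the rest of the run. The strategy remains ζ-optimal after every history of positive probability, since otherwise switching to an optimal strategy there would improve it. Hence $V_\zeta(X_n)=\mathbb E[R^{(n)}_\zeta\mid\mathcal F_n]$, and every state-action pair $(y,\alpha)$ used with positive probability satisfies the Bellman equation
$$V_\zeta(y)-\sum_t\Pr(t)\,V_\zeta(z_t)=(1-\zeta)\sum_{t\text{ cash-in}}\Pr(t)\,\bigl(r(t)-V_\zeta(z_t)\bigr). \tag{2}$$
Here $t$ ranges over the positive-probability transitions of $(y,\alpha)$, $z_t$ is the target of $t$, and $r(t)$ is the weight that $t$ cashes in.

*Choice of $\zeta_0$.* Equation (2) implies
$$\Bigl|V(y)-\sum_t\Pr(t)\,V(z_t)\Bigr|\le2\|V_\zeta-V\|_\infty+1-\zeta .$$
Over all state-action pairs, the left side takes finitely many values, none of which depends on $\zeta$. The right side tends to 0 by Lemma 4.1. Choose $\zeta_0$ such that, for $\zeta\ge\zeta_0$, the right side is smaller than all the nonzero values. Then the left side vanishes for every pair that $\sigma$ uses, so $\mathbb E[V(X_n)]=V(x)$ for all $n$.

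*Optimality.* Let $H_m$ be the largest weight cashed in after step $m$, or 0 if there is none. For $n\ge m$,
$$\mathbb E[W\mid\mathcal F_n]\ \le\ V(X_n)\ \le\ V_\zeta(X_n)\ =\ \mathbb E[R_\zeta^{(n)}\mid\mathcal F_n]\ \le\ \mathbb E[H_m\mid\mathcal F_n]. \tag{3}$$
The first inequality holds because $W$ ignores prefixes, and the second is Lemma 4.1. By (F3), the two ends of (3) tend almost surely to $W$ and $H_m$ as $n\to\infty$. By (1), $H_m\le W$ for large $m$. So, almost surely, $H_m=W$ for large $m$, and both $V(X_n)$ and $V_\zeta(X_n)$ tend to $W$. Bounded convergence gives $\mathbb E[W]=V(x)$.

*Late cash-ins.* If a run has finitely many cash-ins, then almost surely $W=H_m=0$ for large $m$, as required. Otherwise, consider a cash-in transition that occurs infinitely often, and let $(y,\alpha)$ be its state-action pair. Almost surely, all transitions of this pair occur infinitely often, because its successive outcomes are independent draws. Since $V_\zeta(X_n)\to W$, every value of $V_\zeta$ in (2) then equals $W$, and (2) becomes
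$$\sum_{t\text{ cash-in}}\Pr(t)\,(r(t)-W)=0.$$
By (1), no term is positive, so every term is zero. Thus all cash-ins that occur infinitely often have weight $W$. □

## 5 FROM PREFERENCES TO BÜCHI ACCEPTANCE

From now on, the automata are GFM.

### 5.1 From Weighted Preference to Büchi Acceptance

The GFM property concerns one automaton and one finite MDP. To apply it to all automata at once, we first turn $\mathcal M$ into a finite Markov chain.

**Lemma 5.1.** $V(x_0)=\mathrm{Opt}(w)$.

*Proof.* On every run from $x_0$ we have $\beta\le\chi$, so $V(x_0)\le\mathrm{Opt}(w)$.

Conversely, take a strategy $\mu$ on $\mathcal M$ and an ε-guess $g$ of $\chi$ at some time $n$. After a history $h$ of length $n$, the requirement $\chi\ge g(h)$ is a single ω-regular condition on the remaining word, being a residual of an intersection of ω-regular languages. Let $\mu'$ follow $\mu$ for $n$ steps and then play a pure finite-memory strategy that is optimal for this condition, as provided by (F2). Then
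$$w\cdot p(\mu')\ \ge\ \mathbb E^{\mu'}\bigl[(w\cdot g)\mathbf 1_{\chi\ge g}\bigr]\ \ge\ \mathbb E^{\mu}\bigl[(w\cdot g)\mathbf 1_{\chi\ge g}\bigr]\ \ge\ w\cdot p(\mu)-\varepsilon .$$

Under $\mu'$, the MDP becomes a finite labelled Markov chain $\mathcal C$. Its states are the histories shorter than $n$, together with the triples of a history of length $n$, a memory state, and a state of $\mathcal M$. As $\mathcal A_i$ is GFM, some strategy on $\mathcal C\times\mathcal A_i$ accepts with probability at least $p_i(\mu')-\varepsilon$. This strategy only chooses transitions of $\mathcal A_i$, since $\mathcal C$ offers no choices. We can therefore play all $k$ of these strategies alongside $\mu'$ in $\mathcal M\times\mathcal P$, cashing in whenever possible. This gives $V(x_0)\ge w\cdot p(\mu)-2\varepsilon$. □

*Proof of Theorem 3.2(1).* By (1) and $\beta\le\chi$, every strategy $\sigma$ satisfies
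$$\mathbb E^\sigma[\mathrm{MP}]\le\mathbb E^\sigma[W]\le w\cdot p(\sigma)\le\mathrm{Opt}(w).$$
Take $\zeta_0$ from Theorem 4.3, and let $\sigma$ be ζ-optimal with $\zeta\ge\zeta_0$. Almost surely, $r_j=W$ for large $j$ and hence $\mathrm{MP}=W$. Also, $\mathbb E^\sigma[W]=V(x_0)=\mathrm{Opt}(w)$ by Lemma 5.1. So equality holds throughout, and in particular $W=w\cdot\chi$ almost surely. □

### 5.2 From Lexicographic Preference to Weighted Preference

*Proof of Theorem 3.2(2).* Let $F$ be the finite set of vectors $p(\sigma)$ of positional strategies on $\mathcal M\times\mathcal P$. This set does not depend on $w$. By part (1) and the existence of positional ζ-optimal strategies, $\mathrm{Opt}(w)=\max_{p\in F}w\cdot p$ for every positive $w$.

Let $p^*$ be the lexicographic maximum of $F$. For $0<\eta\le1$, let $\Omega$ be the open set of positive vectors $w$ with $w_{i+1}<\eta w_i$ for all $i<k$. If $p\in F$ first differs from $p^*$ in coordinate $i$, then
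$$w\cdot(p^*-p)\ge w_i\,(p^*_i-p_i-k\eta)\qquad\text{for all }w\in\Omega.$$
Fix $\eta$ so small that all these finitely many brackets are positive. Then $\mathrm{Opt}(w)=w\cdot p^*$ on $\Omega$. For *every* strategy $\mu$, the linear form $w\mapsto w\cdot(p^*-p(\mu))$ is thus nonnegative on $\Omega$.

Taking $w=(1,\delta,\dots,\delta^{k-1})$ with $\delta\to0$ shows that $p(\mu)$ is lexicographically at most $p^*$, so $p^*$ is the lexicographic optimum. If $\mu$ attains $\mathrm{Opt}(w)$ for some $w\in\Omega$, then the form has a minimum in the open set $\Omega$. It is therefore identically zero, that is, $p(\mu)=p^*$. Conversely, a strategy with $p(\mu)=p^*$ attains $\mathrm{Opt}(w)$ for all $w\in\Omega$. □

### 5.3 Combining the Two Preferences

Reference [14, Section 4.4] also ranks groups of objectives lexicographically, with fixed positive weights inside each group. Normalise these weights within each group, and replace $p(\mu)$ by the vector of weighted group sums. A positive combination of these sums is again a weighted preference, so the proof in Section 5.2 applies unchanged.

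## 6 DISCUSSION

### 6.1 Recovering the Original Reductions

Reference [14] states faithfulness as a chain of reductions, each of which follows from what we have proved.

**Weighted-Büchi Semantics.** Theorem 3.2(1) contains [14, Theorems 4.3, 4.7, and 5.1]. Together with (F1), it also gives [14, Corollary 4.5]. By our Theorem 4.3, optimality for $\mathrm{MP}$ holds from any state from which the strategy is ζ-optimal.

**Vector Semantics.** Consider the vectors that a run cashes in infinitely often. The *infimum* semantics $b^-$ is their lexicographic minimum, and the *independent* semantics $b^+$ is their componentwise maximum. Both are $\vec0$ if there are no such vectors. By (1), $b^-\le b^+\le\chi$.

For the weights of Theorem 3.2(2), the strategies of Theorem 3.2(1) almost surely have $v_j=\chi$ for large $j$, because $v_j\le\chi$ and the two vectors have equal weight. Hence $b^-=b^+=\chi$ for these strategies, and both semantics have the lexicographic optimum $p^*$. This is [14, Theorem 4.2].

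**Optimal Weighted-Büchi Strategies.** Let $w$ be positive and let $\sigma$ maximise $\mathbb E^\sigma[\mathrm{MP}]$. Since $\mathrm{MP}\le w\cdot b^+\le w\cdot\chi$, the strategy attains $\mathrm{Opt}(w)$, and almost surely $\mathrm{MP}=w\cdot\chi$ and $b^+=\chi$. If $\sigma$ has finite memory, then every recurring cash-in almost surely has positive frequency. All of them must then carry the vector $\chi$, so $b^-=\chi$ too. This gives [14, Lemma 4.4] and, with the weights of Theorem 3.2(2), [14, Theorem 4.6].

The finite-memory hypothesis in the last claim about $b^-$ is that of [14, Lemma 4.4], and it is necessary. In Example 1.1, cashing in prematurely at an infinite set of times of density zero lowers $b^-$ without changing $\mathrm{MP}$.

### 6.2 What Has Become Simpler

The proof in Reference [14] uses five ingredients that ours does without:

1. the sufficiency of pure finite-memory strategies for *multiple* ω-regular objectives, taken from Reference [8];
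2. a cash-in rule defined through accepting end-components and justified through the two vector semantics;
3. a strategy-improvement argument inside end-components, applied to both the weighted-Büchi and the reachability problem;
4. positional optimality for the weighted-Büchi condition; and
5. a bound on the reward collected before an end-component is reached.

In their place we use (F2), which is the case $k=1$ of the first ingredient, and Lévy's theorem. The textbook proof of (F2) does involve determinisation and end-components, but (F2) says nothing about trade-offs, trackers, or rewards. We invoke it once, in Lemma 5.1, and the correctness of the reward in Section 4 does not depend on it. Finally, the limit argument in Reference [14] compares positional strategies. For those, the first claim of Lemma 4.1 and Remark 4.2 replace it entirely.

## 7 RELATED WORK

**Reward Translation.** The only earlier proof of Theorem 3.2 that we know is that of Reference [14] and, for lexicographic preferences, its conference version [13]. We take from it the idea of resolving the automata independently over a finite Markov chain, and that of choosing lexicographic weights from the gaps between positional strategies. The stopping construction for one objective comes from Reference [10]. Its reading as discounting only on accepting transitions appears in Reference [12], following the two-discount scheme of Bozkurt et al. [4]. Voloshin, Verma, and Yue [16] analyse such discounting directly for a single Büchi condition, bounding the reward of each strategy below by its acceptance probability and above by that probability plus an error term. Lemma 4.1 is a multi-objective counterpart for optimal values. Other lexicographic learning methods [3, 15] modify the learning algorithm and do not analyse the tracker.

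**Probabilistic Model Checking.** Courcoubetis and Yannakakis [6] optimise weighted sums of probabilities of ω-regular events in known MDPs, and Etessami et al. [8] study the trade-offs between such events. Committing to a subset of the objectives is already part of their reductions, where it relies on an analysis of the MDP's graph. Our commitments may be wrong with small probability, and so need no such analysis.

**Martingale Methods.** Applying Lévy's theorem to prefix-independent objectives is an established technique; see Chatterjee [5] and Gimbert and Horn [9]. Proving optimality by showing that a strategy preserves the value and realises it in the limit goes back to Dubins and Savage [7]. The use of finiteness to obtain exact optimality for all parameters near 1 follows Blackwell [2].

## 8 CONCLUSION

For finite MDPs and GFM Büchi automata, the faithfulness of the tracker construction can be traced to the inequality $V_\zeta\ge V$. This inequality holds because waiting costs nothing, and waiting long enough reveals, with high probability, which automata will accept. As in the original theorem, the thresholds $\zeta_0$ and $\eta$ depend on the MDP. The argument concerns optimal strategies and makes no claim about how quickly a learner finds them.
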